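# Accelerated Polyak-Type Extragradient Methods and the Optimal Complexity under the Critical Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polyak-type extragradient methods for monotone root-finding are analyzed under a critical condition, or its delayed version, with a tolerance $A$. They reach residual $O(N^{-1/2})$ in $N$ steps. We show that the same condition gives $O(N^{-1})$ for every fixed $A<1$, without any continuity of the operator. For deterministic methods built on such steps, with stepsize $\gamma$ and initial distance $R$, the optimal residual is
$$\Big(\sqrt{\tfrac{1+A}{1-A}}+o(1)\Big)\frac{R}{\gamma N}.$$
At $A=1$ acceleration is impossible, and the Polyak stepsize is exactly optimal for every $N$. We also determine the complexity, up to constants and an additive logarithm, when the stepsize depends on the residual.

**Keywords:** extragradient methods; Polyak stepsizes; monotone root-finding; relative errors; acceleration; lower bounds

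**Mathematics Subject Classification:** 47H05, 65K15, 90C33, 90C60

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be monotone, with a zero $x_\star$ satisfying $\|x_0-x_\star\|\le R$. A Polyak-type extragradient method computes a trial point $\hat x_k$, evaluates $g_k=F(\hat x_k)$, and sets
$$x_{k+1}=x_k-\frac{\langle g_k,x_k-\hat x_k\rangle}{\|g_k\|^2}\,g_k. \tag{1}$$
PolyakEG, studied by Yoon, Choudhury, Greenberg and Loizou [2], takes $\hat x_k=x_k-\gamma_kF(x_k)$. It assumes the *critical condition* $\|g_k-F(x_k)\|\le A\|F(x_k)\|$. Li's single-call method SPolyakEG [1] takes $\hat x_k=x_k-\gamma_kg_{k-1}$. It assumes the *delayed critical condition* $\|g_k-g_{k-1}\|\le A\|g_{k-1}\|$. Both conditions say that
$$\|\gamma_kg_k-(x_k-\hat x_k)\|\le A\|x_k-\hat x_k\|. \tag{2}$$
This is the relative error criterion of the hybrid proximal extragradient (HPE) method of Solodov and Svaiter [3], without enlargements. If $\gamma_k\ge\gamma$, it gives
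$$\min_{k<N}\|g_k\|\le\frac{(1+A)R}{\gamma\sqrt N}; \tag{3}$$
see [1, 2], and [4] for the corresponding HPE bound.

The rate $O(1/N)$ is known under other hypotheses. It holds for exact resolvents, where $R/(\gamma N)$ is optimal [5, 6, 7]. It holds for Lipschitz operators [8, 9], also with one call per iteration [10]. It holds for inexact resolvents whose accuracy increases with the target accuracy [11]. Regularized HPE methods attain it up to a logarithm [12], but they impose the error criterion on $F+\mu(\cdot-x_0)$. Near the zero of that operator the permitted error tends to zero although $F$ does not, so (2) does not supply such steps.

We know of no rate better than $N^{-1/2}$ under (2) alone with a fixed $A>0$. This leads to the question:

> What is the fastest convergence that the critical condition permits, and when is the Polyak stepsize the best way to use it?

Our results are the following.

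- We add one averaged vector to (1) and obtain an $O(1/N)$ residual for every $A<1$ (Theorem 4.3). With the extrapolation of [1], the method still makes one call per iteration.
- We show that the optimal residual is within a factor $28$ of
$$\frac{(1+A)R}{\gamma\sqrt{N+(1-A^2)N(N-1)}}$$
for all $N$ and $0<A\le1$. This expression is asymptotically exact for fixed $A<1$ and exact for $A=1$ (Theorem 5.2).
- If a step has length about $\delta(t)$ at residual $t$, reducing the residual from $2^J\varepsilon$ to $\varepsilon$ takes on the order of $R\big(\sum_{j<J}\delta(2^j\varepsilon)^{-2}\big)^{1/2}$ steps, up to an additive $O(J)$ (Theorems 4.5 and 5.3).
- For the $(L_0,L_1)$ stepsize of [2], this gives $O(L_0R/\varepsilon+(L_1R)^{6/5})$ evaluations of $F$ (Corollary 4.6).

The exponent $6/5$ is due to Rudomanov, Fomin, Gasnikov and Stonyakin [13]. They determined the complexity for $(L_0,L_1)$-Lipschitz operators up to a factor $\log^{4/5}(2+L_1R)$. Our upper bound has no logarithm and needs only the critical condition.

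## 2 Preliminaries

Throughout, $F$ is monotone: $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. We fix $A\in[0,1]$ and write
$$s=\sqrt{1-A^2}.$$

**Definition 2.1 (Critical oracle).** A triple $(\hat x,g,\gamma)$ with $\gamma>0$ is *critical at $x$* if $g=F(\hat x)$ and $\|\gamma g-(x-\hat x)\|\le A\|x-\hat x\|$. A *critical oracle* returns such a triple at each query $x$. Its answer may depend on earlier queries.

A method stops if it receives $g=0$, so we assume $g\ne0$.

**Definition 2.2 (Step profile).** A *profile* is a nondecreasing function $\delta:(0,\infty)\to(0,\infty)$ such that $\delta(t)/t$ is nonincreasing. An oracle *follows $\delta$ with slack $B\ge1$* if every answer satisfies
$$\delta(\|g\|)\le\|x-\hat x\|\le B\,\delta(\|g\|).$$

Every profile is continuous.

The critical condition does not imply continuity of $F$. For example, let $f$ be odd and nondecreasing, with $t\le f(t)\le\frac54t$ for $t\ge0$. Such an $f$ may have a dense set of jumps. For $t\ge0$ we have $\frac35f(t)\le f(t-\frac15f(t))\le f(t)$. Hence $F(x)=(f(x^{(1)}),\dots,f(x^{(n)}))$ satisfies the critical condition of PolyakEG everywhere, with $\gamma=\frac15$ and $A=\frac25$.

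## 3 Accelerated Polyak-type extragradient algorithm (APolyakEG)

### 3.1 From the Polyak step to a shifted Polyak step

Put $d_k=x_k-\hat x_k$. Monotonicity gives
$$\|x_k-\alpha g_k-x_\star\|^2\le\|x_k-x_\star\|^2+\alpha\big(\alpha\|g_k\|^2-2\langle g_k,d_k\rangle\big)\qquad(\alpha\ge0), \tag{4}$$
and (1) minimizes the right side.

We replace $g_k$ by $w_k=g_k-u_k$, where $u_k$ is a weighted average of zero and the earlier operator values. The stepsizes are subtracted from a budget $T_0$. Lemma 4.2 shows that the quadratic in (4), with $w_k$ in place of $g_k$, controls $\|u_k\|$. We take steps for which this quadratic is nearly nonpositive, which keeps $\|u_k\|$ below about $2R/T_0$.

If the budget is used up, then $u_k$ is itself an operator value and we are done. Otherwise some step was short. By the critical condition, this happens only when $\|g_k\|$ is already comparable to $\|u_k\|$.

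### 3.2 The algorithm

**Algorithm 1 (APolyakEG).** Choose $x_0$, $T_0>0$ and $\eta\in(0,1)$, and set $u_0=0$. For $k=0,1,\dots$:

1. Obtain a critical triple $(\hat x_k,g_k,\gamma_k)$ at $x_k$. Set $d_k=x_k-\hat x_k$ and $w_k=g_k-u_k$.
2. Set
$$\alpha_k=\min\left\{T_k,\ 2\gamma_k,\ \frac{\big[\,2\langle w_k,d_k\rangle+\eta\,T_k^2\|u_k\|^2/T_0\,\big]_+}{\|w_k\|^2}\right\},\qquad\beta_k=\frac{\alpha_k}{T_k}.$$
The last entry of the minimum is $+\infty$ if $w_k=0$.
3. Update
$$x_{k+1}=(1-\beta_k)(x_k-\alpha_kw_k)+\beta_k\hat x_k,\qquad u_{k+1}=u_k+\beta_kw_k,\qquad T_{k+1}=T_k-\alpha_k.$$
4. Stop if $T_{k+1}=0$.

The output is the trial point with the smallest residual. The single-call version uses $\hat x_k=x_k-\gamma_kg_{k-1}$ with $g_{-1}=F(x_0)$.

Step 3 discretizes the dual-anchor dynamics of Yoon, Kim, Suh and Ryu [14], whose robustness to stochastic errors is used in [15]. The new ingredients are the stepsize in Step 2 and its analysis under (2).

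## 4 Convergence analysis

### 4.1 Consequences of the critical condition

**Lemma 4.1.** Let $(\hat x,g,\gamma)$ be critical at $x$, and let $d=x-\hat x$. Then
$$\langle g,d\rangle\ge\frac{\gamma}{1+A}\|g\|^2,\qquad\langle g,d\rangle\ge s\|g\|\|d\|. \tag{5}$$
If $A<1$ and $\|u\|=ts\|g\|$ with $0\le t\le1$, then
$$\langle g-u,d\rangle\ge(1-t)\frac{\gamma}{1+A}\|g\|^2. \tag{6}$$

*Proof.* Squaring the defining inequality gives
$$\langle g,d\rangle\ge\frac\gamma2\|g\|^2+\frac{s^2}{2\gamma}\|d\|^2.$$
The triangle inequality gives $\|d\|\ge\gamma\|g\|/(1+A)$, and the first bound in (5) follows. The second follows from the arithmetic–geometric mean inequality. It implies $\langle u,d\rangle\le t\langle g,d\rangle$, which gives (6). ∎

The first bound in (5) is the one used in [1, 2]. Together with (4), it proves (3) for any critical oracle and any $A\le1$.

### 4.2 Fejér-type descent and the accelerated rate

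The next lemma uses only monotonicity, so it holds for arbitrary trial points. The covariance in its proof is familiar from the ergodic analysis of HPE [4].

**Lemma 4.2 (Bound on the shift).** Every $u_k$ produced by Algorithm 1, including the last, satisfies
$$\|u_k\|\le\frac{2R}{(1-\eta)T_0}.$$

*Proof.* Let $\pi_0$ be the unit mass at $(x_\star,0)$. Let $\pi_{k+1}$ be $(1-\beta_k)\pi_k$ plus a mass $\beta_k$ at $(\hat x_k,g_k)$. These are probability measures on the graph of $F$, and the mean of $\pi_k$ has the form $(m_k,u_k)$.

Put $\xi=(x_0-x_\star)/T_0$. We have $T_{k+1}=(1-\beta_k)T_k$ and
$$x_{k+1}-m_{k+1}=(1-\beta_k)(x_k-m_k-\alpha_kw_k).$$
Induction therefore gives
$$x_k-m_k=T_k(\xi-u_k). \tag{7}$$

For $T_k>0$, define
$$c_k=\frac1{T_k}\int\langle y-m_k,v-u_k\rangle\,d\pi_k(y,v)=\frac1{2T_k}\iint\langle y-y',v-v'\rangle\,d\pi_k\,d\pi_k\ge0.$$
The formula for the covariance of a mixture gives, for $\beta_k<1$,
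$$c_{k+1}=c_k+\frac{\beta_k}{T_k}\langle\hat x_k-m_k,w_k\rangle. \tag{8}$$
The right side is nonnegative for every weight in $[0,1)$ in place of $\beta_k$, and hence also for weight $1$. If $\beta_k=1$, we define $c_{k+1}\ge0$ by (8).

Let $\Phi_k=2c_k+\|u_k-\xi\|^2$. By (7), $\hat x_k-m_k=T_k(\xi-u_k)-d_k$. Substituting in (8) and expanding $\|u_{k+1}-\xi\|^2$, we obtain
$$\Phi_{k+1}-\Phi_k=\frac{\alpha_k}{T_k^2}\Big(\alpha_k\|w_k\|^2-2\langle w_k,d_k\rangle\Big)\le\eta\,\frac{\alpha_k}{T_0}\|u_k\|^2.$$
The inequality follows from Step 2, and is trivial if $\alpha_k=0$ or $w_k=0$.

Since $\Phi_0=\|\xi\|^2$ and $\sum_k\alpha_k\le T_0$,
$$\|u_k\|^2\le2\|u_k\|\|\xi\|+\eta\max_{j\le k}\|u_j\|^2.$$
Applying this at an index where the running maximum is attained gives $(1-\eta)\max_{j\le k}\|u_j\|\le2\|\xi\|$. ∎

**Theorem 4.3 (Accelerated rate).** Let $A<1$.

(i) Fix $\Sigma>0$, and take $\eta=\frac13$ and $T_0=\Sigma/(6(1+A))$. Run Algorithm 1 until it stops or $\sum_k\gamma_k\ge\Sigma$. Then
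$$\min_k\|g_k\|\le27\sqrt{\frac{1+A}{1-A}}\ \frac R\Sigma.$$

(ii) Suppose that $\gamma_k\ge\gamma$ and $s^2N>64$. Take $\eta=2(s^2N)^{-1/6}$ and $T_0=2(1-\eta)^2\gamma N/(1+A)$. Then
$$\min_{k<N}\|g_k\|\le\frac1{(1-\eta)^4}\sqrt{\frac{1+A}{1-A}}\ \frac R{\gamma N}.$$

Neither choice uses $R$.

*Proof.* In both parts the claimed bound equals
$$\varepsilon=\frac{2R}{(1-\eta)^2sT_0}.$$
Suppose that $\|g_k\|>\varepsilon$ throughout the run. If $T_{k+1}=0$, then $u_{k+1}=g_k$, contrary to Lemma 4.2. Hence $\alpha_k<T_k$ at every step, and $\sum_k\alpha_k<T_0$.

Lemma 4.2 also gives $t_k:=\|u_k\|/(s\|g_k\|)\le1-\eta$. Let $0<a\le2\gamma_k/(1+A)$. Using (6) and $\|w_k\|\le(1+t_k)\|g_k\|$, we get
$$\alpha_k\ge a\min\left\{1,\ \frac{1-t_k+b_kt_k^2}{(1+t_k)^2}\right\},\qquad b_k=\frac{\eta s^2T_k^2}{aT_0}.$$
For $0\le t\le1$ and $b>0$, we have $(1+t)^2-(1-t+bt^2)\le4t-bt^2\le4/b$. Therefore
$$\alpha_k\ge a\max\{\eta/4,\ 1-4/b_k\}. \tag{9}$$

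For (i), take $a=2\gamma_k/(1+A)$. Then $\alpha_k\ge\gamma_k/(6(1+A))$, so $\sum_k\alpha_k\ge T_0$, a contradiction.

For (ii), take $a=2\gamma/(1+A)$ and $T_*=2\sqrt{aT_0}/(\eta s)$. By (9), the steps with $T_k\ge T_*$ have $\alpha_k\ge(1-\eta)a$, and their sum is less than $T_0$. The other steps have $\alpha_k\ge\eta a/4$, and their sum is less than $T_*$. Thus
$$N<\frac{T_0}{(1-\eta)a}+\frac{4T_*}{\eta a}\le(1-\eta)N+\frac{8\sqrt N}{\eta^2s}=N,$$
again a contradiction. ∎

### 4.3 A sufficient condition for the delayed critical condition

The delayed condition concerns the trajectory, so it must be checked for the new method.

**Proposition 4.4.** Let $F$ be $L$-Lipschitz, let $0<A<1$, and let $\gamma_k\equiv\gamma$ with
$$\gamma L\Big(5+\frac1{1-A}\Big)\le A.$$
Then Theorem 4.3 holds for the single-call version of Algorithm 1.

*Proof.* It suffices to verify (2) under the supposition $\|g_k\|>\varepsilon$ made in the preceding proof. Under it, Lemma 4.2 gives $\|w_k\|\le2\|g_k\|$.

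At $k=0$, (2) follows from $\gamma L\le A$. If (2) holds at step $k$, then $\|d_k\|\le\gamma\|g_k\|/(1-A)$. Since $\alpha_k\le2\gamma$,
$$\|\hat x_{k+1}-\hat x_k\|=\|(1-\beta_k)(d_k-\alpha_kw_k)-\gamma g_k\|\le\gamma\Big(5+\frac1{1-A}\Big)\|g_k\|.$$
Hence $\|g_{k+1}-g_k\|\le A\|g_k\|$. ∎

### 4.4 Stepsizes that depend on the residual

If large residuals force small stepsizes, the method must also keep its intermediate residuals under control. We do this by coupling the iterate to a moving anchor, as in elastic averaging [16].

Let $A<1$, and let the oracle follow a profile $\delta$ with slack $B$. Suppose that $\|F(x_0)\|\le2^J\varepsilon$ for an integer $J\ge1$. Put
$$\varepsilon_j=2^j\varepsilon,\qquad\delta_j=\delta(\varepsilon_j),\qquad S=\Big(\sum_{j=0}^{J-1}\delta_j^{-2}\Big)^{1/2}. \tag{10}$$
Let $C_0=42B/s$ and $\ell_j=\max\{C_0\delta_j,\ R/(S\delta_j)\}$.

**Algorithm 2.** Start from $x=x_0$. For $j=J-1,\dots,0$, set $z=x$ and $\mu=\varepsilon_j/\ell_j$, and repeat:

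1. Obtain $(\hat x,g,\gamma)$ at $x$. If $\|g\|\le\varepsilon_j$, end stage $j$.
2. Set $h=s\delta_j/\|g\|$, $x'=x-hg$ and $\theta=h\mu/(1+2h\mu)$.
3. Replace $(x,z)$ by $\big((1-\theta)x'+\theta z,\ \theta x'+(1-\theta)z\big)$.

The output is the last trial point. By (5), $h$ is at most the Polyak stepsize.

**Theorem 4.5.** Algorithm 2 returns a point with residual at most $\varepsilon$ after at most $C(RS+J)$ calls, where $C$ depends only on $A$ and $B$.

*Proof.* Fix a stage $j$, and index its iterates $X_k=(x_k,z_k)$ from $k=0$. At every step that does not end the stage,
$$h_k\|g_k\|=s\delta_j,\qquad h_k\le\frac{\delta_j}{\varepsilon_j},\qquad\delta_j\le\|d_k\|\le\frac{B\delta_j}{\varepsilon_j}\|g_k\|. \tag{11}$$
With $\mathcal L(x,z)=(x-z,z-x)$, the update reads
$$(I+h_k\mu\mathcal L)X_{k+1}=X_k-h_k(g_k,0). \tag{12}$$

*Step 1: distance to the solution.* By (4), (5) and (11), the move from $x_k$ to $x_k'$ reduces the squared distance to $x_\star$ by at least $s^2\delta_j^2$. By (12), the subsequent averaging reduces $\|x-x_\star\|^2+\|z-x_\star\|^2$ by at least $2h_k\mu\|x_{k+1}-z_{k+1}\|^2$. In particular, the stage has finitely many steps, say $K$.

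The averaging multiplies $\|x-x_\star\|^2-\|z-x_\star\|^2$ by $1-2\theta>0$. This difference starts at zero, so it stays nonpositive. Consequently
$$\mu\sum_{k<K}h_k\|x_{k+1}-z_{k+1}\|^2\le\Delta_j:=\|x_0-x_\star\|^2-\|x_K-x_\star\|^2. \tag{13}$$
The next stage starts at $x_K$, so $\sum_j\Delta_j\le R^2$.

*Step 2: an exact reference sequence.* There is a point $p_0$ with $\|F(p_0)\|\le2\varepsilon_j$ and $\|x_0-p_0\|\le2B\delta_j$. In the first stage it is the initial point. In later stages it is the trial point that ended the previous stage.

Let $\bar F$ be a maximal monotone extension of $F$, and put $q_0=p_0$ and $f_0=F(p_0)$. By Minty's theorem, there are $P_k=(p_k,q_k)$ and $f_k\in\bar F(p_k)$ such that
$$P_{k+1}=P_k-h_kW_{k+1},\qquad W_k=(f_k+b_k,\,-b_k),\qquad b_k=\mu(p_k-q_k).$$
Monotonicity gives
$$\langle W_{k+1}-W_k,P_{k+1}-P_k\rangle\ge\mu h_k^2\|f_{k+1}+2b_{k+1}\|^2.$$
Hence $\|W_k\|^2-\|W_{k+1}\|^2\ge2\mu h_k\|f_{k+1}+2b_{k+1}\|^2$. Summing, we obtain
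$$\sum_{k<K}h_k\|f_{k+1}+2b_{k+1}\|^2\le2\varepsilon_j^2/\mu. \tag{14}$$

*Step 3: comparison.* Let $E_k=X_k-P_k$ and $e_k=(x_k-z_k)-(p_k-q_k)$. Write $h,g,d$ for $h_k,g_k,d_k$, and $f,b$ for $f_{k+1},b_{k+1}$. Then
$$(I+h\mu\mathcal L)E_{k+1}=E_k-h(g-f,0),\qquad x_k-p_k=d+(\hat x_k-p_{k+1})-h(f+b).$$
Take squared norms in the first identity. Using the second identity and $\langle g-f,\hat x_k-p_{k+1}\rangle\ge0$, we get
$$\|E_{k+1}\|^2+2h\mu\|e_{k+1}\|^2\le\|E_k\|^2-2h\langle g-f,d\rangle+h^2\|g+b\|^2. \tag{15}$$
By (5), (11) and $\|f\|\le\frac14s\|g\|+\|f\|^2/(s\|g\|)$,
$$-2h\langle g-f,d\rangle\le-\frac32s^2\delta_j^2+\frac{2B\delta_j}{s\varepsilon_j}h\|f\|^2,\qquad h^2\|g+b\|^2\le\frac54s^2\delta_j^2+\frac{5\delta_j}{\varepsilon_j}h\|b\|^2.$$
Since $f=(f+2b)-2b$ and $b=\mu(x_{k+1}-z_{k+1}-e_{k+1})$,
$$\frac{2B}s\|f\|^2+5\|b\|^2\le C_0\Big(\|f+2b\|^2+\mu^2\|x_{k+1}-z_{k+1}\|^2+\mu^2\|e_{k+1}\|^2\Big).$$
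Because $C_0\delta_j\mu/\varepsilon_j\le1$, the left side of (15) absorbs the term in $e_{k+1}$. Summing (15) and applying (13) and (14) gives
$$\frac14s^2\delta_j^2K\le8B^2\delta_j^2+C_0\delta_j\Big(2\ell_j+\frac{\Delta_j}{\ell_j}\Big).$$

By the choice of $\ell_j$, the stage makes at most
$$K+1\le C'\Big(1+\frac R{S\delta_j^2}+\frac{S\Delta_j}R\Big)$$
calls, with $C'=C'(A,B)$. The sum over $j$ is at most $C'(J+2RS)$.∎

### 4.5 The $(L_0,L_1)$ stepsize

**Corollary 4.6.** Let $A<1$, $L_0>0$ and $L_1R\ge1$. Suppose that, for every $x$,
$$\Big\|F\Big(x-\frac{F(x)}{L_0+L_1\|F(x)\|}\Big)-F(x)\Big\|\le A\|F(x)\|.$$
Then a point with residual at most $\varepsilon$ can be found with $O_A\big(L_0R/\varepsilon+(L_1R)^{6/5}\big)$ evaluations of $F$.

By [2, Proposition 3.3], every $(L_0,L_1)$-Lipschitz operator satisfies this hypothesis with $A=\frac12$, after $L_0$ and $L_1$ are multiplied by an absolute constant.

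*Proof.* Two evaluations implement a critical oracle. Since $(1-A)\|F(x)\|\le\|g\|\le2\|F(x)\|$, this oracle follows the profile $\delta(t)=t/(2L_0+2L_1t)$ with slack $2/(1-A)$. Put $\kappa=L_1R$ and $G_0=L_0/L_1$.

We first bound the growth of $F$. For any $x$ and $p$, (5) and monotonicity between $\hat x$ and $p$ give
$$s\|g\|\|d\|\le\|g\|\|x-p\|+\|F(p)\|\big(\|x-p\|+\|d\|\big).$$
If $\|F(x)\|\ge G_0$, then $\|d\|\ge1/(2L_1)$. It follows that
$$\|x-p\|\le\frac s{4L_1}\quad\Longrightarrow\quad\|F(x)\|\le\max\Big\{G_0,\ \frac{3\|F(p)\|}{s(1-A)}\Big\}.$$
Iterating along a segment from $x_\star$ gives $\|F(x)\|\le G_0e^{cL_1\|x-x_\star\|}$, with $c=c(A)$.

Next let $\rho=\kappa^{2/5}/L_1\le R$ and $G=4(R/\rho)G_0e^{cL_1\rho}$. Suppose that $\|x-x_\star\|\le R$ and $\|F(x)\|>G$. Put $v=F(x)/\|F(x)\|$. Monotonicity between $x$ and $p=x_\star+\rho v$ gives
$$\langle v,x-x_\star\rangle\ge\rho-2R\,\frac{\|F(p)\|}{\|F(x)\|}\ge\frac\rho2.$$
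The step $x\leftarrow x-\frac\rho2v$ therefore reduces $\|x-x_\star\|^2$ by at least $\rho^2/4$. After at most $4\kappa^{6/5}$ such steps, the residual is at most $G$.

If $G>\varepsilon$, run Algorithm 2 from this point. It needs $J=O_A(\kappa^{2/5})+[\log_2(G_0/\varepsilon)]_+$ stages, and $S=O(L_0/\varepsilon+L_1\sqrt J)$. Since $\kappa G_0/\varepsilon=L_0R/\varepsilon$, we obtain $RS+J=O_A(L_0R/\varepsilon+\kappa^{6/5})$. ∎

## 5 Lower bounds

In this section a *method* is deterministic and accesses $F$ through a critical oracle. Its queries, memory and output are unrestricted, and the dimension may be arbitrarily large. We use resisting oracles in the sense of Nemirovski and Yudin [17].

### 5.1 Realizing a transcript

**Lemma 5.1.** Suppose that finitely many pairs $(y_i,g_i)$, together with $(x^\circ,0)$, form a monotone set, and that $\|g_i\|\ge\varepsilon>0$. Suppose that all these vectors and a point $x_{\rm out}$ lie in a proper subspace $H\subset\mathbb R^n$. For any $\theta,t>0$, there is a Lipschitz monotone $F$ with a zero within distance $t$ of $x^\circ$, such that
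$$F(y_i+\theta g_i)=g_i,\qquad\|F(x_{\rm out})\|\ge\varepsilon.$$

*Proof.* A set of pairs $(x,g)$ is $\theta$-cocoercive, meaning $\langle g-g',x-x'\rangle\ge\theta\|g-g'\|^2$, exactly when $x\mapsto x-2\theta g$ is nonexpansive. By Kirszbraun's theorem, such a set extends to a $\theta$-cocoercive map.

The pairs $(y_i+\theta g_i,g_i)$ and $(x^\circ,0)$ form such a set. Extend it on $H$ and compose with the projection onto $H$ to obtain $F_0$. If $\|F_0(x_{\rm out})\|\ge\varepsilon$, take $F=F_0$.

Otherwise $F_0(x_{\rm out})\ne g_i$ for all $i$. Choose a unit vector $e\perp H$ and consider the pairs
$$(y_i+\theta g_i,\ g_i),\qquad(x_{\rm out},\ F_0(x_{\rm out})+\varepsilon e),\qquad(x^\circ-te,\ 0).$$
Any two of them with different second entries satisfy the monotonicity inequality strictly. The set is finite, so it is cocoercive with some positive constant. Extend it as before. ∎

### 5.2 Constant stepsizes

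Let $\mathcal E_N$ be the infimum, over methods making $N$ calls, of the worst-case value of $\|F(x_{\rm out})\|$. The worst case is over all dimensions, all monotone $F$ with a zero within distance $R$ of $x_0$, and all critical oracles with stepsize $\gamma$.

**Theorem 5.2 (Optimal residual).** For $0<A\le1$ and $N\ge1$, let
$$\mathcal B_N=\frac{(1+A)R}{\gamma\sqrt{N+(1-A^2)N(N-1)}}.$$
Then $\mathcal B_N\le\mathcal E_N\le28\,\mathcal B_N$. If $A=1$, then $\mathcal E_N=\mathcal B_N$, and the iteration (1) is optimal. Moreover, $\mathcal E_N/\mathcal B_N\to1$ whenever $(1-A^2)N$ tends to $0$ or to $\infty$.

*Proof.* By (3) and Theorem 4.3(i),
$$\mathcal E_N\le\frac{(1+A)R}\gamma\min\Big\{\frac1{\sqrt N},\ \frac{27}{sN}\Big\}\le\sqrt{730}\,\mathcal B_N.$$
Given (3) and Theorem 4.3(ii), all remaining claims follow once we show $\mathcal E_N\ge\mathcal B_N$. We start from the skew chain that is hard for exact resolvents [7], and use the permitted error to inflate each answer.

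Take $x_0=0$, and fix $\sigma\in(0,A)$ and $0<a<R/\sqrt N$. Put
$$\tau=\frac\gamma{1+\sigma},\qquad\lambda=\frac\gamma{1-\sigma^2}.$$
Expanding squares shows that
$$\|\gamma g-d\|\le\sigma\|d\|\iff\|d-\lambda g\|\le\sigma\lambda\|g\|. \tag{16}$$

For orthonormal vectors $e_1,\dots,e_N$, consider all pairs
$$y=\sum_j\Big(a+\tau\sum_{i>j}p_i-\tau\sum_{i<j}p_i\Big)e_j,\qquad g=-\sum_jp_je_j+g^\perp, \tag{17}$$
where $p\in\mathbb R^N$ and $g^\perp$ is orthogonal to every $e_j$. By skew symmetry, these pairs form a monotone set. It contains $(x^\circ,0)$ with $x^\circ=a\sum_je_j$, and $\|x^\circ\|<R$.

Let $x$ be the $k$-th query, $1\le k\le N$. Choose $e_k$ orthogonal to the earlier $e_j$, to all queries so far, and to all earlier answers. Write $x=\sum_{j<k}x^{(j)}e_j+x^\perp$, where $x^{(j)}=\langle x,e_j\rangle$. Define $p$ recursively by
$$(\lambda+\tau)p_j=2a-x^{(j)}-2\tau\sum_{i<j}p_i\quad(j<k),\qquad p_k=\frac a\tau-\sum_{j<k}p_j,$$
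with $p_j=0$ for $j>k$. Since $\sum_jp_j=a/\tau$, the point in (17) is
$$y=\sum_{j<k}(x^{(j)}+\lambda p_j)e_j+\tau p_ke_k.$$

Choose $\nu$ orthogonal to $x,e_1,\dots,e_k$, with $\|\nu\|^2=\frac{\sigma^2}{1-\sigma^2}\sum_{j<k}p_j^2$. Take $g^\perp=x^\perp/\lambda+\nu$. Neither $y$ nor $g$ involves a later $e_j$, and the later $e_j$ will be orthogonal to $g^\perp$.

Put $d=x-y$. Since $\lambda-\tau=\sigma\lambda$, we have $d-\lambda g=\lambda(\sigma p_ke_k-\nu)$. Therefore
$$\|d-\lambda g\|^2=\sigma^2\lambda^2Q,\qquad\|g\|^2\ge Q,\qquad\text{where }Q=p_k^2+\frac1{1-\sigma^2}\sum_{j<k}p_j^2.$$
Thus (16) holds. By the Cauchy–Schwarz inequality,
$$\|g\|^2\ge Q\ge\frac{a^2/\tau^2}{1+(1-\sigma^2)(N-1)}. \tag{18}$$

The oracle returns $(y+\theta g,\,g,\,\gamma)$ with $\theta=\gamma(A-\sigma)/4$. Since $\gamma\|g\|\le2\|d\|$, we have $\theta\|g\|\le\frac12(A-\sigma)\|d\|$. Hence this answer satisfies (2) with tolerance $A$.

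Lemma 5.1 now gives an operator that produces these answers and has a zero of norm at most $R$. Its squared residual at the output is at least the right side of (18). Let $\sigma\uparrow A$ and $a\uparrow R/\sqrt N$. ∎

### 5.3 General profiles

**Theorem 5.3.** Fix a profile $\delta$, and let $S$ be as in (10). Suppose that a method finds a point with residual at most $\varepsilon$ whenever $\|x_0-x_\star\|\le R$, $\|F(x_0)\|\le2^J\varepsilon$, and the oracle follows $\delta$. Then it makes at least $RS/8-J$ calls in the worst case. This holds even for $A=0$ and $B=1$.

*Proof.* Put $\Gamma(t)=\delta(t)/t$, $\Gamma_j=\Gamma(\varepsilon_j)$ and $a^2=4R/S$. Let
$$N_j=\Big\lfloor\frac{a^2}{32\delta_j^2}\Big\rfloor,\qquad N=\sum_{j<J}N_j\ge\frac{RS}8-J.$$
Divide the indices $1,\dots,N$ into consecutive blocks of sizes $N_{J-1},\dots,N_0$. For $i$ in block $j$, set $a_i=a$ and $\phi_i=a/(4\Gamma_j)$. Add an index $0$ with $a_0=a^2/(8\delta_{J-1})$ and $\phi_0=2^J\varepsilon$. The products $a_i\phi_i$ are nonincreasing in $i$.

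*A monotone set.* Let $e_0,\dots,e_N$ be orthonormal. For $p\in\mathbb R_+^{N+1}$, put $\omega_{-1}=1$ and $\omega_i=\omega_{i-1}-p_i$. Consider all pairs $(y,g)$ with
$$g=-\sum_i\phi_ip_ie_i,\qquad\langle y,e_i\rangle\ge a_i\frac{\omega_{i-1}+\omega_i}2,\quad\text{with equality if }p_i>0. \tag{19}$$
For two such pairs, put $D_i=\omega_i-\omega_i'$, so that $D_{-1}=0$. Complementarity and summation by parts give
$$\langle g-g',y-y'\rangle\ge\frac12\sum_ia_i\phi_i\,(D_i^2-D_{i-1}^2)\ge0.$$

The set contains $(x^\circ,0)$ with $x^\circ=\sum_ia_ie_i$. It also contains $(\frac12a_0e_0,-\phi_0e_0)$. Fix $0<\theta\le\min\{\Gamma_{J-1},\,a_0/(2\phi_0)\}$, and start the method at $x_0=(\frac12a_0-\theta\phi_0)e_0$. Then
$$\|x_0-x^\circ\|^2\le a_0^2+Na^2\le\tfrac3{64}a^4S^2<R^2.$$

*The answers.* At the $k$-th query $x$, choose $e_k$ orthogonal to the earlier $e_i$ and to all queries so far. Thus $\langle x,e_i\rangle=0$ for all $i\ge k$. Let $k$ lie in block $j$. For $\gamma\in[0,\Gamma_j]$, define recursively
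$$p_i=\frac{\big[a_i\omega_{i-1}-\langle x,e_i\rangle\big]_+}{(\gamma+\theta)\phi_i+a_i/2}.$$
The resulting $g$ and the point $y=x-(\gamma+\theta)g$ satisfy (19).

Since $(\gamma+\theta)\phi_k\le a/2$, we have $\omega_k\le0$. Hence $p_i=0$ for $i>k$, and $\sum_{i\le k}p_i\ge1$. In particular, $g$ involves no later $e_i$. Moreover,
$$\sum_{i\le k}\phi_i^{-2}\le\phi_0^{-2}+\sum_{l\ge j}\frac1{2\varepsilon_l^2}\le\Big(\frac14+\frac23\Big)\varepsilon_j^{-2}.$$
The Cauchy–Schwarz inequality gives $\|g\|>\varepsilon_j$.

The continuous function $\gamma\mapsto\gamma-\Gamma(\|g\|)$ is therefore negative at $0$ and nonnegative at $\Gamma_j$. Choose $\gamma$ to be one of its zeros, and return $\hat x=y+\theta g=x-\gamma g$. This answer satisfies (2) with $A=0$, and $\|x-\hat x\|=\delta(\|g\|)$.

Finally, apply Lemma 5.1 to the $N$ answers and the pair $(\frac12a_0e_0,-\phi_0e_0)$, with the smallest of their residuals in place of $\varepsilon$. This gives an admissible operator whose residual at the output exceeds $\varepsilon$. ∎

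### Comparison with PolyakEG and SPolyakEG

The table lists the number of oracle calls needed to reduce the residual from $G$ to $\varepsilon$, for fixed $A<1$ and $B$. It omits constant factors and, in the last column, an additive $O(\log(G/\varepsilon))$.

| Step length at residual $t$ | Guarantee for the Polyak step (1) | Optimal complexity |
|---|---|---|
| $\gamma t$ (constant stepsize) | $\big(R/(\gamma\varepsilon)\big)^2$ | $R/(\gamma\varepsilon)$ |
| $(t/L)^{1/p}$, $p\ge1$ fixed | $R^2(L/\varepsilon)^{2/p}$ | $R(L/\varepsilon)^{1/p}$ |
| $r$ (fixed radius) | $(R/r)^2$ | $(R/r)\sqrt{\log(G/\varepsilon)}$ |
| $\delta(t)$ | $R^2/\delta(\varepsilon)^2$ | $R\big(\sum_{j<J}\delta(2^j\varepsilon)^{-2}\big)^{1/2}$ |

## 6 Conclusion

A fixed tolerance $A<1$ in the critical condition does not change the optimal rate of exact resolvent methods. Asymptotically, it multiplies the optimal residual by exactly $\sqrt{(1+A)/(1-A)}$, and a shifted Polyak step attains this value. The Polyak iteration (1) is optimal up to a constant when $(1-A^2)N$ is bounded, and exactly optimal when $A=1$.

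The lower bounds concern deterministic methods that use only critical triples. A method that exploits further smoothness of $F$ may do better on a particular class of operators. When $(1-A^2)N$ is of order one, Theorem 5.2 determines the optimal residual only up to a constant factor.
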